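# A short consistency proof for moment-constrained kernel estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mazo and Averyanov reweighted the kernel density estimator so that it has mean zero and variance one. They proved pointwise consistency for symmetric densities under an extreme value condition on the sample maximum. This paper gives a short proof, which compares the optimal weights with a feasible weight vector taking at most three values and then applies the Cauchy–Schwarz inequality. For bounded kernels, under Parzen's usual conditions on the kernel and the bandwidth, consistency is obtained at every continuity point of any density with mean zero, variance one and a finite fourth moment. In that setting, neither symmetry nor the extreme value condition is needed.

**Keywords:** kernel; density estimation; moment constraints; calibration weights; consistency.

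## 1 Introduction

Some moments of a density may be known before any data are seen. An example is the location-scale copula mixture model of Mazo and Averyanov [6], whose marginal generators are standardized. To respect this structure, they replace the equal weights of the kernel estimator by the nonnegative weights of least Euclidean norm that yield mean zero and variance one. Their main theorem is the pointwise consistency of the resulting estimator.

Reweighting a kernel estimator to meet moment constraints was studied earlier in [2, 4]. Consistency with generalized empirical likelihood weights is proved in [7]. There, however, the constraints do not depend on the bandwidth, and the Euclidean weights are allowed to be negative.

Minimum-norm weights can be analyzed in two ways. The first is to drop the sign constraint, write the solution in closed form as in survey calibration [3], and show that all its entries are nonnegative with high probability. This is done in [5] for bounded covariates. For unbounded data, it requires control of the largest observation, as is familiar in empirical likelihood [8]. The proof in [6], the only proof of their theorem of which we are aware, is of this kind. It uses a block matrix inversion, three lemmas, the consistency of the Nadaraya–Watson estimator and extreme value bounds.

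The second way is to guess a feasible point and use it to bound the norm of the solution. We borrow this idea from the literature on balancing weights, in particular [1, Section 3.3].

In this paper, we show that a very crude guess is enough. The line is cut into three intervals, and all observations in the same interval receive the same weight. Nonnegativity then concerns three numbers, however large the observations are, and the optimal weights never have to be computed. The argument also covers cases where the first approach fails because the closed-form weights become negative.

Section 2 recalls the estimator and the theorem of [6]. Section 3 states the results and gives examples, and Section 4 is a summary. The proofs are in the Appendix.

## 2 Kernel estimation with constrained moments

### 2.1 The estimator of interest

Let $X_1,X_2,\dots$ be independent random variables with common density $g$.

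**Assumption 1.** *The density $g$ satisfies*
$$\int y\,g(y)\,\mathrm dy=0,\qquad \int y^2g(y)\,\mathrm dy=1,\qquad \int y^4g(y)\,\mathrm dy<\infty .$$

Let the kernel $K$ be a probability density, let $h=h_n>0$ be a deterministic bandwidth, and put $K_h(y)=K(y/h)/h$. The standard and the weighted estimators are
$$\bar g(x)=\frac1n\sum_{i=1}^nK_h(X_i-x),\qquad \hat g(x)=\sum_{i=1}^n\hat p_i\,K_h(X_i-x). \tag{1}$$
With $\mathbf v(y)=(1,y,y^2)'$ and $\mathbf b_n=(1,0,1-h^2)'$, the vector $\hat{\mathbf p}$ solves
$$\min_{\mathbf p\in\mathbf R^n}\|\mathbf p\|_2^2\quad\text{such that}\quad \sum_{i=1}^np_i\mathbf v(X_i)=\mathbf b_n,\quad \mathbf p\ge\mathbf 0. \tag{2}$$
When $K$ has mean zero and variance one, the constraints give $\hat g$ these two moments as well.

The feasible set of (2) is closed and convex, so there is a unique solution whenever the set is nonempty. It can be empty, for instance if all observations are positive. In that case $\hat g$ may be defined arbitrarily, since we show that this event has probability tending to zero.

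The only fact we use about kernel smoothing is the consistency of the standard estimator, on which [6] also relies. By Parzen [9], if $K$ is bounded, $|y|K(y)\to0$ as $|y|\to\infty$, $h\to0$ and $nh\to\infty$, then
$$\bar g(x)\xrightarrow{P}g(x) \tag{3}$$
at every continuity point $x$ of $g$.

### 2.2 The theorem of Mazo and Averyanov

Theorem 1 of [6] states that $\hat g(x)\to g(x)$ in probability for every $x$, under Assumption 1, $h\to0$, $nh\to\infty$ and the following two conditions.

**(S)** The density $g$ is continuous and symmetric about zero, and $\int y^4g(y)\,\mathrm dy\neq1$.

**(M)** There are constants $\alpha_n>0$ and $\beta_n\in\mathbf R$ such that $\alpha_n^{-1}(\max_{i\le n}X_i-\beta_n)$ converges in distribution and $(n^{-1/4}+h)(\alpha_n+|\beta_n|)\to0$.

## 3 Pointwise consistency

**Theorem 1.** *Suppose that Assumption 1 holds, $K$ is bounded, $h\to0$ and $nh\to\infty$. Then (2) is feasible with probability tending to one. At every $x$ where (3) holds,*
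$$\hat g(x)-\bar g(x)=O_P\big((nh)^{-1/2}+h^{3/2}\big),\qquad\text{and hence}\qquad \hat g(x)\xrightarrow{P}g(x).$$
*In particular, if $|y|K(y)\to0$ as $|y|\to\infty$, then $\hat g$ is consistent at every continuity point of $g$.*

Theorem 1 gives the conclusion of [6] without (M), and it retains only continuity from (S). No restriction on the bandwidth is added.

Boundedness of $K$ is one of the hypotheses of [9], to which [6] refers for (3). However, [6] does not list its conditions on the kernel. So that no reading of that theorem is left out, we also cover unbounded kernels. In this case we keep (S) and (M), and the proof is a condensed form of the closed-form argument.

**Proposition 1.** *Suppose that Assumption 1, (S) and (M) hold and $h\to0$. Then, for any probability density $K$, we have $\hat g(x)\to g(x)$ in probability at every $x$ where (3) holds.*

The following examples fall under Theorem 1 but not under the theorem of [6]. In both, $K$ is the Gaussian kernel and $h=n^{-1/5}$.

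**Example 1.** *A log-normal density, standardized to mean zero and variance one, is continuous and satisfies Assumption 1. It is not symmetric.*

**Example 2.** *A Student density with $\nu\in(4,5)$ degrees of freedom, scaled to variance one, satisfies Assumption 1 and (S) but not (M). With probability tending to one, the solution of (2) without the sign constraint has a negative entry.*

Thus (M) cannot be removed by sharpening the bounds in [6]: in Example 2, the nonnegativity that those bounds are meant to establish is false.

## 4 Summary

The consistency of the moment-constrained estimator was reduced to the existence of one feasible weight vector close to the uniform one. For bounded kernels and the usual bandwidths, a standardized density with a finite fourth moment is consistently estimated wherever the standard estimator is consistent. Like the theorem of [6], this result concerns independent observations from $g$. It does not address the convergence of the mixture algorithm in which the estimator is used.

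## A Appendix

Uniform weights miss the equality constraints in (2) by the vector
$$\mathbf r_n=\mathbf b_n-\frac1n\sum_{i=1}^n\mathbf v(X_i)=O_P(n^{-1/2}+h^2). \tag{4}$$
The bound follows from Chebyshev's inequality, because $\mathbf v(X_1)$ has mean $(1,0,1)'$ and finite second moments under Assumption 1.

### A.1 Proof of Theorem 1

**Lemma 1.** *Suppose that Assumption 1 holds and $h\to0$. There are random variables $\delta_n=O_P(n^{-1/2}+h^2)$ such that, with probability tending to one, (2) has a feasible point $\mathbf q$ with $\max_i|nq_i-1|\le\delta_n$.*

**Proof of Lemma 1.** Partition $\mathbf R$ into intervals $I_1,I_2,I_3$, each of probability $1/3$ under $g$. Let $A_n$ and $A$ be the $3\times3$ matrices whose $k$-th columns are, respectively,
$$\frac1n\sum_{i:\,X_i\in I_k}\mathbf v(X_i)\qquad\text{and}\qquad\int_{I_k}\mathbf v(y)g(y)\,\mathrm dy .$$

The matrix $A$ is invertible. Indeed, if $\mathbf a'A=\mathbf 0$, then the polynomial $\mathbf a'\mathbf v(y)$ integrates to zero against $g$ on each $I_k$, so it has a root in each $I_k$. A polynomial of degree at most two with three distinct roots is zero, and hence $\mathbf a=\mathbf 0$.

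By the law of large numbers, $A_n\to A$ in probability, so $A_n$ is invertible with probability tending to one. Put $\mathbf c=A_n^{-1}\mathbf r_n$ when it is, and $\mathbf c=\mathbf 0$ otherwise. By (4), $\delta_n=\max_k|c_k|$ is $O_P(n^{-1/2}+h^2)$. Define
$$q_i=\frac{1+c_k}{n}\qquad\text{when }X_i\in I_k .$$
Then $\max_i|nq_i-1|\le\delta_n$. With probability tending to one, $A_n$ is invertible and $\delta_n\le1$. On this event, $\mathbf q\ge\mathbf 0$ and
$$\sum_{i=1}^nq_i\mathbf v(X_i)=\frac1n\sum_{i=1}^n\mathbf v(X_i)+A_n\mathbf c=\mathbf b_n .\qquad\square$$

**Proof of Theorem 1.** We work on the event given by Lemma 1, on which (2) is feasible. Every feasible $\mathbf p$ sums to one, so $\sum_i(p_i-1/n)^2=\|\mathbf p\|_2^2-1/n$. The minimality of $\hat{\mathbf p}$ therefore gives
$$\sum_{i=1}^n\Big(\hat p_i-\frac1n\Big)^2\le\sum_{i=1}^n\Big(q_i-\frac1n\Big)^2\le\frac{\delta_n^2}{n}.$$
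By the Cauchy–Schwarz inequality and the bound $0\le K_h\le(\sup K)/h$,
$$\big(\hat g(x)-\bar g(x)\big)^2\le\frac{\delta_n^2}{n}\sum_{i=1}^nK_h(X_i-x)^2\le(\sup K)\,\frac{\delta_n^2}{h}\,\bar g(x).$$
Since $\bar g(x)=O_P(1)$ by (3), the right-hand side is $O_P\big((nh)^{-1}+h^3\big)$, which tends to zero in probability. The last statement of the theorem follows from Parzen's result recalled in Section 2.1. $\square$

### A.2 Proof of Proposition 1

Let $S_n=n^{-1}\sum_i\mathbf v(X_i)\mathbf v(X_i)'$. It converges in probability to $S=E\,\mathbf v(X_1)\mathbf v(X_1)'$, which is positive definite because $X_1$ has a density. When $S_n$ is invertible, put
$$p_i^*=\frac{1+\mathbf v(X_i)'S_n^{-1}\mathbf r_n}{n}. \tag{5}$$
The vector $\mathbf p^*$ solves the linear system in (2) and lies in the span of its three rows. It is therefore the solution of least norm of that system.

By (M) and symmetry,
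$$(n^{-1/4}+h)\max_i|X_i|\xrightarrow{P}0. \tag{6}$$
Hence, by (4),
$$\max_i|np_i^*-1|\le O_P(n^{-1/2}+h^2)\big(1+\max_iX_i^2\big)=o_P(1).$$
With probability tending to one, we thus have $\mathbf p^*\ge\mathbf 0$ and so $\hat{\mathbf p}=\mathbf p^*$. On this event, $|\hat g(x)-\bar g(x)|\le\bar g(x)\max_i|np_i^*-1|$, and (3) completes the proof. $\square$

### A.3 Computation of the weights in Example 2

Let $T_n=\max_iX_i$. For each $t>0$, the quantity $nP(X_1>t/h)$ is of order $n^{1-\nu/5}$ and tends to infinity. Hence $hT_n\to\infty$ in probability. This rules out (6), and therefore (M).

Since $n^{-1/2}=o(h^2)$, we have $h^{-2}\mathbf r_n\to(0,0,-1)'$ in probability. Let $m_4=EX_1^4>1$. By symmetry, $S(1,0,-1)'=(0,0,1-m_4)'$, so
$$h^{-2}S_n^{-1}\mathbf r_n\xrightarrow{P}\frac{(1,0,-1)'}{m_4-1}.$$
By (5), the weight of the largest observation, multiplied by $n$, equals
$$1-\frac{(1+o_P(1))\,h^2T_n^2}{m_4-1},$$
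which tends to $-\infty$ in probability. $\square$
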